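# A Sharp Spectral Condition for Targeted Separation with Kernel Stein Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel Stein discrepancy (KSD) can certify a sample only if it separates the target from every other probability measure. For translation-invariant base kernels and scores of root-exponential growth, Barp, Simon-Gabriel, Girolami and Mackey proved separation and control of tight weak convergence when the spectral density $\lambda$ is bounded away from zero on compact sets. We weaken this hypothesis to local integrability of $\|\omega\|^2/\lambda(\omega)$ and extend the result to matrix-valued kernels. The new condition is necessary and sufficient for all isotropic kernels, all tensor powers, and all second-order KSDs. When such a kernel violates it, there are a smooth target with polynomially growing score and samples whose KSD tends to zero although they converge to a different distribution. This happens for B-spline kernels in every dimension. For dissipative targets, integrability near the origin is enough, so even band-limited kernels can separate.

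## 1 Introduction

Kernel Stein discrepancies compare a probability measure $Q$ with a target $P$ using only the score $s_p=\nabla\log p$. They serve as goodness-of-fit statistics (Chwialkowski et al., 2016; Liu et al., 2016) and as measures of sample quality (Gorham and Mackey, 2017). Both uses require that the discrepancy vanish only at $P$.

For a translation-invariant base kernel, full support of the spectral measure separates $P$ from every $Q$ that integrates the score (Barp et al., 2024, Thm. 3). Weak limits of samples need not integrate the score, so convergence guarantees require more. The most general guarantee we know of is Theorem 9 of Barp et al. (2024). It gives separation from all probability measures and control of tight convergence for continuous scores of at most root-exponential growth, provided the spectral density is bounded away from zero on compact sets. The monograph of Liu et al. (2026, Prop. 4.8) keeps this spectral hypothesis, and the recent theory of Cribeiro-Ramallo et al. (2026) concerns measures with a Bochner mean embedding.

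This article identifies the spectral condition behind that theorem. The main results are the following.

- **Separation under a weaker spectral condition.** Theorem 1 obtains the same conclusions whenever a function $W_K$, equal to $\|\omega\|^2/\lambda(\omega)$ for scalar kernels, is locally integrable. It allows spectral zeros, singular spectral components and matrix-valued kernels. In particular it covers second-order KSDs, which Barp et al. (2024, Sec. 5) left for future work.
- **Necessity of the condition.** Theorem 2 proves the converse for isotropic kernels, tensor powers and second-order KSDs. In dimension one this classifies all translation-invariant kernels with $C^1$ RKHS.
- **Separation of dissipative targets.** Theorem 3 shows that for these targets $W_K$ need only be integrable near the origin. The kernel need not be characteristic.

**Notation.** We write $\mathcal P$ for the Borel probability measures on $\mathbb R^d$, $Qh=\int h\,dQ$, $h_+=\max(h,0)$ and $\langle x\rangle=1+\|x\|$. Coordinates carry superscripts. The Fourier transform is $\hat f(\omega)=(2\pi)^{-d}\int e^{-i\omega\cdot x}f(x)\,dx$. A function has *root-exponential growth* if it is $O(e^{c\sqrt{\|x\|}})$ for some $c$. Constants $c,C>0$ may change from line to line.

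## 2 Kernel Stein Discrepancies and Spectral Densities

### 2.1 Kernel Stein discrepancies

We use the framework of Barp et al. (2024). A *target* is a measure $P\in\mathcal P$ with a positive $C^1$ density $p$. Let $K$ be an $\mathbb R^{d\times d}$-valued kernel whose reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ consists of $C^1$ vector fields. A scalar kernel $k$ is identified with $k\,\mathrm{Id}$. The Stein operator is
$$\mathcal S_pv=p^{-1}\nabla\cdot(pv)=s_p\cdot v+\nabla\cdot v .$$
We write $P\in\mathcal P_{K,0}$ if $\mathcal S_pv\in L^1(P)$ and $P\mathcal S_pv=0$ for all $v\in\mathcal H_K$. In that case
$$\mathrm{KSD}(Q)=\sup\{|Q\mathcal S_pv|:\ \|v\|_K\le1,\ (\mathcal S_pv)_+\in L^1(Q)\}.$$
By Barp et al. (2024, Thm. 1), $\mathcal S_p(\mathcal H_K)$ is the RKHS of a *Stein kernel* $k_p$, and the supremum may equally be taken over the functions $h$ in its unit ball with $h_+\in L^1(Q)$.

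We consider three properties of the Stein kernel.

- It is *$P$-separating* if $\mathrm{KSD}(Q)=0$ implies $Q=P$.
- It *controls tight $P$-convergence* if every tight sequence with $\mathrm{KSD}(Q_n)\to0$ converges weakly to $P$.
- It is *bounded $P$-separating* if $P$ is the only probability measure annihilating all bounded elements of $\mathcal H_{k_p}$.

Each property implies the one before it (Barp et al., 2024, Thm. 6). The following refinement, proved in Appendix A, also converts a failure of separation into a statement about samples.

**Proposition 1 (Limits of sequences with vanishing KSD).** *Let $P\in\mathcal P_{K,0}$ and $Q\in\mathcal P$. The following are equivalent.*

*(a) $Qh\le0$ for every $h\in\mathcal H_{k_p}$ that is bounded below.*

*(b) Some sequence $Q_n$ converges weakly to $Q$ and has $\mathrm{KSD}(Q_n)\to0$.*

*In (b), each $Q_n$ can be taken to be the empirical measure of a finite sample. The kernel $k_p$ controls tight $P$-convergence if and only if (a) forces $Q=P$.*

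### 2.2 Spectral densities

Call $K$ *admissible* if it is translation invariant and $\mathcal H_K\subseteq C^1$. By Bochner's theorem,
$$K(x,y)=\int e^{i\omega\cdot(x-y)}\Lambda(d\omega)$$
for a finite measure $\Lambda$ with positive semidefinite matrix values. Let $\lambda$ be the density of its absolutely continuous part, and let $\lambda^+$ denote the pseudoinverse. For $z\in\mathbb C^d$, set $|z|^2_{\lambda(\omega)}=z^*\lambda(\omega)^+z$ if $z$ lies in the range of $\lambda(\omega)$, and $|z|^2_{\lambda(\omega)}=\infty$ otherwise.

**Definition 1 (Gradient cost).** The *gradient cost* of $K$ is $W_K(\omega)=|\omega|^2_{\lambda(\omega)}$. A *singular point* of a nonnegative function is a point on no neighborhood of which the function is integrable.

For a scalar kernel, $W_K=\|\omega\|^2/\lambda$. The next lemma, proved in Appendix B, explains the name.

**Lemma 1 (Integrable elements of the RKHS).** *Let $K$ be admissible. Every element of $\mathcal H_K$ is bounded and has bounded first derivatives. A continuous integrable field $v$ belongs to $\mathcal H_K$ if and only if $\int|\hat v|^2_\lambda\,d\omega<\infty$. The same holds for scalar RKHSes.*

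Thus, if $\hat v(\omega)=\gamma(\omega)\omega$ with $\gamma$ scalar, as happens for gradients, then
$$v\in\mathcal H_K\iff\int|\gamma|^2W_K\,d\omega<\infty.\tag{1}$$
A continuous $\gamma$ with this property vanishes at every singular point of $W_K$. Likewise, for a scalar kernel, the Fourier transform of every $f\in\mathcal H_k\cap L^1$ vanishes at every singular point of $1/\lambda$.

## 3 Conditions for Separating Measures

### 3.1 Sufficient conditions

Our first result is proved in Appendix C.

**Theorem 1 (Separation with locally integrable gradient cost).** *Let $K$ be admissible with $W_K\in L^1_{\rm loc}(\mathbb R^d)$.*

*(a) If $P\in\mathcal P_{K,0}$ and $s_p$ has root-exponential growth, then $k_p$ is bounded $P$-separating and controls tight $P$-convergence.*

*(b) Let $K_a(x,y)=a(x)K(x,y)a(y)$ with $a\in C^1$ positive, and suppose that $K$ is scalar or that $a\in L^1(P)$. If $P\in\mathcal P_{K_a,0}$ and $a$, $\nabla a$ and $as_p$ have root-exponential growth, then the Stein kernel induced by $K_a$ has the same two properties.*

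For scalar kernels with $1/\lambda$ locally bounded, these are the two parts of Theorem 9 of Barp et al. (2024). We keep their idea of building bounded Stein functions from rapidly decaying band-limited functions. The difference is that gradients of such functions suffice. Testing against gradients gives a stationary Fokker–Planck equation, whose probability solution is unique.

### 3.2 Necessary conditions

We prove the converse for three classes of admissible kernels.

- **Isotropic kernels** satisfy $K(Ux,Uy)=UK(x,y)U^\top$ for all orthogonal $U$. They include all radial scalar kernels, and all admissible kernels when $d=1$.
- **Tensor powers** are the scalar kernels $\prod_{i=1}^dk_1(x^i,y^i)$.
- **Second-order kernels** have the form $K=\nabla_x\nabla_y^\top k$, where $k$ is any translation-invariant scalar kernel with $\mathcal H_k\subseteq C^2$. Here $\mathcal H_K=\nabla\mathcal H_k$, and the Stein functions are $\Delta f+s_p\cdot\nabla f$, as in Barp et al. (2022). If $\lambda_k$ is the spectral density of $k$, then $W_K=1/\lambda_k$ almost everywhere.

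**Theorem 2 (Characterization of separating kernels).** *Let $K$ belong to one of these classes. The following are equivalent, where (b)–(d) are required for every $P\in\mathcal P_{K,0}$ whose score has root-exponential growth.*

*(a) $W_K\in L^1_{\rm loc}(\mathbb R^d)$.*

*(b) $k_p$ is bounded $P$-separating.*

*(c) $k_p$ controls tight $P$-convergence.*

*(d) $k_p$ is $P$-separating.*

*If (a) fails, there are $P\ne Q$ with smooth positive densities such that $p=O(e^{-\|x\|})$, $s_p$ has polynomial growth, $P\in\mathcal P_{K,0}$ and $\mathrm{KSD}(Q)=0$. Moreover, some empirical measures $Q_n$ converge weakly to $Q$ with $\mathrm{KSD}(Q_n)\to0$.*

The proof is in Appendix D. A singular point of $W_K$ supplies a vector field $T$ orthogonal to all sufficiently decaying elements of $\mathcal H_K$. We choose $p$ and $q$ so that $q(s_p-s_q)$ is a multiple of $T$. We also give both densities a common rapid oscillation, which forces the required decay on every test function allowed in $\mathrm{KSD}(Q)$.

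**Remark 1 (Examples).** Let $\alpha\ge0$. The scalar kernel with $\lambda=\|\omega\|^\alpha e^{-\|\omega\|^2}$ satisfies (b)–(d) exactly when $\alpha<d+2$. For $\lambda=\big|\|\omega\|-1\big|^\alpha e^{-\|\omega\|^2}$, they hold exactly when $\alpha<1$. All of these kernels are characteristic, and none with $\alpha>0$ is covered by the earlier theorem.

Second-order KSDs with Gaussian or inverse multiquadric (IMQ) kernels also satisfy (b)–(d). Earlier Fokker–Planck arguments for kernel discrepancies (Lorch et al., 2024; Bleile et al., 2026) use RKHSes containing $C_c^\infty$, which these two do not.

**Remark 2 (Some structure is needed).** The converse is false for general anisotropic first-order kernels. Appendix D.5 gives a scalar kernel on $\mathbb R^2$ that satisfies (b) but not (a).

> **Implication 1: B-spline KSDs can certify the wrong distribution.** The B-spline kernel of degree $2n+1\ge3$ is a tensor power with $\lambda\propto\prod_i\operatorname{sinc}^{2n+2}(\omega^i/2)$. Barp et al. (2024) list B-splines among the kernels meeting the spectral hypothesis of their Theorems 8 and 9, but $\lambda$ vanishes on $\{\omega^1=2\pi\}$. Theorem 2 shows that the conclusion of their Theorem 9 fails for these kernels too, in every dimension. Since B-spline kernels have full spectral support, the restriction to score-integrating alternatives in their Theorem 3 cannot be dropped, even for scores of polynomial growth.

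## 4 Conditions for Dissipative Targets

Much less is required of the kernel when the score points inward. Suppose that, for some $\epsilon,c>0$ and all sufficiently large $\|x\|$,
$$-s_p(x)\cdot x\ \ge\ \max\big(\epsilon\|x\|,\ e^{-c\sqrt{\|x\|}}\|s_p(x)\|\big).\tag{2}$$
This holds for every log-concave target whose score has root-exponential growth. It also holds, with no growth restriction, under the generalized dissipativity condition of Barp et al. (2024):
$$-s_p(x)\cdot x-r_0\|s_p(x)\|_1\ge r_1\|x\|^{2u}-r_2,\qquad u>\tfrac12,\quad r_0,r_1,r_2>0.\tag{3}$$

**Theorem 3 (Low frequencies separate dissipative targets).** *Let $K$ be admissible.*

*(a) If $W_K$ is integrable near the origin and $P\in\mathcal P_{K,0}$ satisfies (2), then $k_p$ is $P$-separating and controls tight $P$-convergence.*

*(b) If in addition $s_p$ has root-exponential growth, then $k_p$ is bounded $P$-separating.*

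*(c) If $K$ is isotropic and $0$ is a singular point of $W_K$, then bounded $P$-separation fails for some $P\in\mathcal P_{K,0}$ that satisfies (3) and has a score of polynomial growth.*

The proof, in Appendix E, uses analytic continuation of a Fourier transform. Sriperumbudur et al. (2010) used this device to separate compactly supported measures. Here $Q$ is arbitrary, and the exponential moments needed for analyticity are derived from the low-frequency test functions themselves.

> **Application 1: Measuring sample quality.** For targets satisfying (2), B-spline kernels and the band-limited sinc kernel both control tight convergence. Next, suppose that $s_p\in L^1(P)$ and (3) holds. Barp et al. (2024, Thm. 11) show that for the IMQ kernel $(c^2+\|x-y\|^2)^{-\gamma}$ with $0<\gamma<2u-1$, every sequence with vanishing KSD is tight. They deduce weak convergence to $P$ when the score has root-exponential growth. Theorem 3(a) removes that last assumption.

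## 5 Discussion

For the three classes in Theorem 2, local integrability of $W_K$ decides whether a KSD separates all targets with scores of root-exponential growth. Being characteristic is not sufficient for this, and for dissipative targets it is not necessary.

Two questions remain open. We have no exact criterion for general anisotropic first-order kernels, where Remark 2 shows that the geometry of the spectral zeros matters. Also, Theorem 3(c) proves necessity only for bounded separation, and unbounded Stein functions might separate dissipative targets under a weaker condition.

## Appendix A. Proof of Proposition 1: Limits of sequences with vanishing KSD

Assume (b), and let $h\in\mathcal H_{k_p}$ be bounded below. Since $(-h)_+$ is bounded, $|Q_nh|\le\|h\|_{k_p}\mathrm{KSD}(Q_n)\to0$. As $h$ is continuous, the portmanteau theorem gives $Qh\le0$.

Assume (a), and let $(f_j)$ be a sequence of bounded continuous functions that determines weak convergence. For fixed $n$, put
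$$\Psi(x)=\big(k_p(\cdot,x),\,f_1(x)-Qf_1,\dots,f_n(x)-Qf_n\big)\in\mathcal H_{k_p}\times\mathbb R^n .$$
Suppose $0$ lies outside the closed convex hull of $\Psi(\mathbb R^d)$. The Hahn–Banach theorem gives $h\in\mathcal H_{k_p}$ and real $c_j$ with $h+\sum_jc_j(f_j-Qf_j)\ge1$. Then $h$ is bounded below and $Qh\ge1$, contradicting (a).

Hence some finite convex combination of values of $\Psi$, with rational weights, has norm at most $1/n$. It defines an empirical measure $Q_n$ with $\mathrm{KSD}(Q_n)\le1/n$ and $|Q_nf_j-Qf_j|\le1/n$ for $j\le n$. This proves (b). The last assertion follows from Prokhorov's theorem. ∎

## Appendix B. Proof of Lemma 1: Integrable elements of the RKHS

The maps $v\mapsto\partial_jv(0)$ are pointwise limits of bounded linear maps on $\mathcal H_K$, so they are bounded. Translations act isometrically on $\mathcal H_K$, which proves the first claim.

Let $\Lambda_s$ be the singular part of $\Lambda$, carried by a Lebesgue-null set $S$. Put $\sigma=d\omega+\operatorname{tr}\Lambda_s$ and write $\Lambda=M\sigma$, so that $M=\lambda$ Lebesgue-almost everywhere. By the feature-map description of an RKHS (Carmeli et al., 2010, Prop. 1), $\mathcal H_K$ consists of the real-valued functions of the form
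$$v(x)=\int e^{i\omega\cdot x}M^{1/2}g\,d\sigma,\qquad g\in L^2(\sigma;\mathbb C^d).\tag{4}$$
The measure $M^{1/2}g\,\sigma$ is finite by the Cauchy–Schwarz inequality. If $v$ is integrable, uniqueness of Fourier transforms identifies this measure with $\hat v\,d\omega$. Hence $|\hat v|_\lambda\le\|g\|$ almost everywhere.

Conversely, if $\int|\hat v|^2_\lambda<\infty$, take $g=\mathbf 1_{S^c}(\lambda^{1/2})^+\hat v$. Fourier inversion gives (4). The scalar case is identical. ∎

## Appendix C. Proof of Theorem 1: Separation with locally integrable gradient cost

Let $\mathcal E_\delta$ be the space of smooth real functions $f$ such that $\hat f$ is supported in $\{\|\omega\|\le\delta\}$ and $\partial^\alpha f=O(e^{-c\sqrt{\|x\|}})$ for every multi-index $\alpha$ and every $c$. The infinite product in the next proof goes back to Ingham (1934).

**Lemma 2 (Band-limited approximation).** *There is a radial $\varphi\in\mathcal E_1$ that is nonnegative, nonincreasing in $\|x\|$, and has integral one. For $\eta\in C_c^\infty$, the functions $f_n=n^d\varphi(n\,\cdot)*\eta$ belong to $\mathcal E_n$ and satisfy, for all $\alpha$ and $c$,*
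$$\partial^\alpha f_n\to\partial^\alpha\eta\ \text{ pointwise},\qquad\sup_{n,x}e^{c\sqrt{\|x\|}}|\partial^\alpha f_n(x)|<\infty .$$

*Proof.* The function $\prod_{i\le d}\prod_{j\ge1}\operatorname{sinc}^2(j^{-3/2}x^i)$ is the characteristic function of a bounded random vector, so its Fourier transform has compact support. Each factor with $j\le(|x^i|/2)^{2/3}$ is at most $1/4$, so the product is $O(e^{-c_0\|x\|^{2/3}})$ for some $c_0>0$. Convolve it with a nonnegative bump function, average over the orthogonal group, and dilate. This gives a nonzero, nonnegative, radial $\varphi_1\in\mathcal E_1$.

Put $\varphi(x)=\int_{\|x\|}^\infty r\varphi_1(re_1)\,dr$. Then $\nabla\varphi=-x\varphi_1$, so $\omega\hat\varphi=-\nabla\hat\varphi_1$ and $\varphi\in\mathcal E_1$. Normalize its integral to one. Pointwise convergence is the usual property of an approximate identity. Subadditivity of $\sqrt{\|x\|}$ bounds the supremum by
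$$\big\|e^{c\sqrt{\|\cdot\|}}\partial^\alpha\eta\big\|_\infty\int e^{c\sqrt{\|y\|}}\varphi(y)\,dy .\qquad∎$$

The next lemma belongs to the regularity and uniqueness theory of Bogachev et al. (2001, 2002). We include a short proof.

**Lemma 3 (Stationary uniqueness).** *Let $m\in C^1$ be positive and Lebesgue integrable. If a nonnegative Radon measure $\nu$ satisfies $\int\nabla\cdot(m\nabla\eta)\,d\nu=0$ for all $\eta\in C_c^\infty$, then $\nu$ is a multiple of Lebesgue measure.*

*Proof.* With $\mu=m\nu$ and $b=\nabla\log m$, we have $\Delta\mu=\nabla\cdot(b\mu)$. Let $E$ be the fundamental solution of the Laplacian, and let $\chi$ be a cutoff equal to one on a ball. On that ball, $\mu-\sum_i\partial_iE*(\chi b^i\mu)$ is harmonic, hence smooth.

Now $b$ is locally bounded, and $\nabla E\in L^r_{\rm loc}$ for $1/r=1-1/(2d)$. Young's inequality gives $\mu\in L^r_{\rm loc}$, and each repetition lowers the reciprocal exponent by $1/(2d)$. After $d$ steps, $\mu\in L^2_{\rm loc}$. Then $\Delta\mu\in W^{-1,2}_{\rm loc}$, so $\mu\in W^{1,2}_{\rm loc}$.

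Thus $\nu=u\,dx$ with $0\le u\in W^{1,2}_{\rm loc}$, and $\int m\nabla u\cdot\nabla\eta=0$ for all compactly supported $\eta\in W^{1,2}$. Take $\eta=\chi_R^2/(1+u)$, where $\chi_R=\chi(\cdot/R)$ and $\chi=1$ near the origin. The Cauchy–Schwarz inequality yields
$$\int m\chi_R^2\frac{\|\nabla u\|^2}{(1+u)^2}\le4\int m\|\nabla\chi_R\|^2=O(R^{-2}).$$
Hence $u$ is constant. ∎

We now prove the theorem. Part (a) is the case $a=1$ of (b). By Proposition 1 it suffices to prove bounded separation. Suppose $Q$ annihilates every bounded function in $\mathcal S_p(a\mathcal H_K)$, and put $m=ap$ and $\nu=p^{-1}Q$.

**The case $a\in L^1(P)$.** Let $\eta\in C_c^\infty$ and take $f_n$ from Lemma 2. By (1), $\nabla f_n\in\mathcal H_K$. The growth assumptions make the functions $\mathcal S_p(a\nabla f_n)$ uniformly bounded. Dominated convergence gives
$$\int\nabla\cdot(m\nabla\eta)\,d\nu=Q\mathcal S_p(a\nabla\eta)=0,$$
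and Lemma 3 gives $Q=P$.

**The case $K=k\,\mathrm{Id}$.** By Lemma 1, $\partial_jf_n\in\mathcal H_k$ for each $j$. The same limit gives $\int\partial_i(m\partial_j\eta)\,d\nu=0$ for all $i,j$. Hence each distribution
$$Z^i:\eta\mapsto-\int\partial_i(m\eta)\,d\nu\tag{5}$$
is a constant. Extend this identity to $\eta\in C^1_c$ and replace $\eta$ by $\eta/m$. We find $\nu=u\,dx$, with $0\le u\in C^1$ and $\nabla u=Z/m$. If $Z=0$, then $Q=P$.

Otherwise let $e=Z/\|Z\|$. Both $u$ and $m$ depend only on $t=e\cdot x$, and $u'(t)=\|Z\|/m(t)$. We show that $m$ is bounded, which contradicts $u\ge0$ as $t\to-\infty$.

Since $P\in\mathcal P_{K_a,0}$, we have $\partial_e(mg)\in L^1(dx)$ for all $g\in\mathcal H_k$. The closed graph theorem gives $\|\partial_e(mg)\|_{L^1}\le C\|g\|_k$. Choose $z>0$ with $I=\int_{e^\perp}|\partial_e\varphi(ze+y)|\,dy>0$, reading the integral as evaluation when $d=1$. The function $g=\partial_e\varphi(\cdot-(t-z)e)$ belongs to $\mathcal H_k$ and vanishes on $\{e\cdot x=t-z\}$, because $\varphi$ is radial. Integrating from that hyperplane to $\{e\cdot x=t\}$ gives $m(t)I\le C\|\partial_e\varphi\|_k$ for every $t$. ∎

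## Appendix D. Proof of Theorem 2: Characterization of separating kernels

Theorem 1 gives (a)⇒(b), Proposition 1 gives (b)⇒(c), and constant sequences give (c)⇒(d).

Call $(P,Q)$ a *counterexample* if $P\ne Q$, both have smooth positive densities, $p=O(e^{-\|x\|})$, $s_p$ has polynomial growth, and $\mathrm{KSD}(Q)=0$. The conditions on $p$ imply $P\in\mathcal P_{K,0}$, by Lemma 1 and the divergence theorem. By Proposition 1, it remains to construct a counterexample whenever $W_K$ has a singular point. All three classes use the following lemma.

**Lemma 4 (Counterexamples from annihilating fields).** *Let $K$ be admissible. Let $m>0$ and $\psi\ge\langle x\rangle$ be smooth, with $m$, $1/m$, $\nabla m$, $\nabla\psi$ and $\nabla^2\psi$ of polynomial growth. Put $T=m\nabla\psi$. Suppose that, for some $A>d$,*
$$v\in\mathcal H_K\ \text{ and }\ T\cdot v=O(\langle x\rangle^{-A})\quad\Longrightarrow\quad\int T\cdot v\,dx=0.\tag{6}$$
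*Then $K$ has a counterexample.*

### D.1 Proof of Lemma 4: Counterexamples from annihilating fields

**Construction.** Choose $\kappa\ge1$ so that the five functions are $O(\langle x\rangle^\kappa)$, and let $M=\kappa+d+1$. For an integer $N$ to be chosen below, define
$$g(z)=z^M(2+\sin z^N),\qquad q=\frac{c_0\,m}{g(\psi)},\qquad p=c_1\,q\exp\Big(-\int_1^\psi g(z)\,dz\Big),$$
where $c_0,c_1$ are normalizing constants. Then $q=O(\langle x\rangle^{-d-1})$, $p=O(e^{-\|x\|})$ and $P\ne Q$. Since $q(s_p-s_q)=-c_0T$,
$$q\,\mathcal S_pv=\nabla\cdot(qv)-c_0\,T\cdot v.\tag{7}$$
With $\zeta(z)=\log(2+\sin z^N)$, the score is
$$s_p=w-\zeta'(\psi)\nabla\psi,\qquad w=\nabla\log m-\big(M/\psi+g(\psi)\big)\nabla\psi .$$
It has polynomial growth. Moreover $\|w\|+1/q=O(\langle x\rangle^J)$ for an exponent $J\ge0$ that does not depend on $N$. Fix
$$N>J+2A+3\kappa+2+(d-1)(A+2\kappa+1).\tag{8}$$

**Decay of the allowed test functions.** Let $v\in\mathcal H_K$ satisfy $(\mathcal S_pv)_+\in L^1(Q)$, and scale it so that $\|v\|_\infty\le1$. Put $F=\nabla\psi\cdot v$ and $G=(-\zeta'(\psi)F)_+$. We claim that $|F(x)|\le\langle x\rangle^{-A-\kappa}$ for all large $\|x\|$.

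Suppose this fails at a point $x$ with $R=\langle x\rangle$ large. Put
$$\alpha=F(x),\qquad e=v(x),\qquad \ell=R^{-A-2\kappa-1}.$$
Both $F$ and $F_e=\nabla\psi\cdot e$ equal $\alpha$ at $x$, and their gradients are $O(R^\kappa)$ on the ball $B(x,2\ell)$. On this ball they therefore differ from $\alpha$ by at most $|\alpha|/2$. In particular $F/F_e\ge1/3$ there.

For $y\in B(x,\ell)$, the function $t\mapsto\psi(y+te)$ is monotone on $[0,\ell]$, is at least $R/2$, and changes by at least $|\alpha|\ell/2$. Hence $\psi^N$ changes by at least $cR^{N-2A-3\kappa-2}$. Each full period of the sine contributes $\log3$ to the negative variation of $\zeta(\psi)$. For large $R$ we obtain
$$\int_0^\ell G(y+te)\,dt\ \ge\ \frac13\int_0^\ell\Big(-\frac{d}{dt}\zeta(\psi(y+te))\Big)_+dt\ \ge\ cR^{N-2A-3\kappa-2}.$$
Integration over $y\in B(x,\ell)$ gives
$$\int_{B(x,2\ell)}G\ \ge\ c\,\ell^{d-1}R^{N-2A-3\kappa-2}.$$
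On the other hand, $G\le(\mathcal S_pv)_++\|w\|+|\nabla\cdot v|$, so
$$\int_{B(x,2\ell)}G\ \le\ CR^J\big(Q(\mathcal S_pv)_++1\big).$$
By (8), these bounds are incompatible for large $R$. This proves the claim.

**Conclusion.** We have $T\cdot v=mF=O(\langle x\rangle^{-A})$, so (6) applies. Integrate (7) over $B(0,R)$ and let $R\to\infty$. The boundary term is $O(R^{-2})$, and the left side tends to $Q\mathcal S_pv$ because its positive part is integrable. Thus $Q\mathcal S_pv=0$ for every allowed $v$, and $\mathrm{KSD}(Q)=0$. ∎

### D.2 Isotropic kernels

Let $\omega_0$ be a singular point of $W_K$, and put $\tau=\|\omega_0\|$. With $\theta$ uniform on the unit sphere, define
$$t_\rho(r)=\rho^{-1}\,\mathbb E[\theta^1\sin(\rho r\theta^1)]\quad(\rho>0),\qquad t_0(r)=r/d .$$
For $v\in\mathcal H_K$, let $V(r)=\mathbb E[\theta\cdot v(r\theta)]$. This function is Lipschitz. We first show that
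$$V(r)=O(r^{-d-2})\quad\Longrightarrow\quad\int t_\tau(\|x\|)V(\|x\|)\,dx=0.\tag{9}$$

By isotropy, each map $v\mapsto U^\top v(U\cdot)$ is an isometry of $\mathcal H_K$. Averaging over the orthogonal group shows that $\bar v(x)=V(\|x\|)x/\|x\|$ belongs to $\mathcal H_K$. By symmetry, its Fourier transform is
$$\hat{\bar v}(\omega)=-i(2\pi)^{-d}\,\Gamma(\|\omega\|)\,\omega,\qquad\Gamma(\rho)=\int t_\rho(\|x\|)V(\|x\|)\,dx .$$
Since $|t_\rho(r)|\le r$, the function $\Gamma$ is continuous on $[0,\infty)$. By (1), $\Gamma(\tau)=0$, which is (9).

We apply Lemma 4 with $T(x)=t_\tau(\|x\|)x/\|x\|$ and $A=3d+4$. The spherical mean of $T\cdot v$ is $t_\tau V$.

If $\tau=0$, take $m=1$ and $\psi=C+\|x\|^2/(2d)$ with $C$ large. Then (6) follows directly from (9).

If $\tau>0$, then $t_\tau(r)$ is a positive multiple of $r^{1-d/2}J_{d/2}(\tau r)$. With $\vartheta=\tau r-(d+1)\pi/4$, the standard Bessel asymptotics (Olver et al., 2010, §10.17) give
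$$t_\tau(r)=c_\tau r^{\frac{1-d}2}\big(\cos\vartheta+O(1/r)\big),\qquad t_\tau'(r)=-\tau c_\tau r^{\frac{1-d}2}\big(\sin\vartheta+O(1/r)\big),\tag{10}$$
where $c_\tau>0$. Choose $m$ smooth, positive, radial and constant near the origin, with $1/m=r^d(2+\cos\vartheta)$ for $r\ge1$. Put $\psi(x)=C+\int_0^{\|x\|}t_\tau/m\,dr$. This is smooth because $t_\tau$ is odd and entire. Since $\cos\vartheta\,(2+\cos\vartheta)$ has mean $1/2$, integration by parts gives
$$\psi(x)=\frac{c_\tau}{d+3}\|x\|^{(d+3)/2}+O\big(\|x\|^{(d+1)/2}\big).$$
For large $C$, the pair $m,\psi$ meets the requirements of Lemma 4.

To check (6), suppose $t_\tau V=O(r^{-A})$, and put $h=r^{-d-2}$ for large $r$. By (10), either $|t_\tau(r)|\ge cr^{(1-d)/2}$, or $|t_\tau'|\ge cr^{(1-d)/2}$ throughout $[r,r+h]$. In both cases $|t_\tau|\ge chr^{(1-d)/2}$ at one endpoint of this interval. As $V$ is Lipschitz,
$$|V(r)|\le Ch+Ch^{-1}r^{-A+(d-1)/2}=O(r^{-d-2}).$$
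Now (9) gives (6). ∎

### D.3 Tensor powers

By D.2 we may assume $d\ge2$. We have $\lambda(\omega)=\prod_i\lambda_1(\omega^i)$, so $1/\lambda_1$ has a singular point $\tau\ge0$.

It suffices to find a counterexample $(P_0,Q_0)$ for the $j$-th tensor power of $k_1$, for some $j\le d$. Indeed, let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d-j}$, and put $P=P_0\otimes\gamma$ and $Q=Q_0\otimes\gamma$. Given $v\in\mathcal H_K$, integrate its first $j$ components against $\gamma$ to obtain a field $\tilde v$ on $\mathbb R^j$. This field lies in the RKHS of the $j$-th power, because integration against $\gamma$ is a bounded functional on the remaining tensor factors. Gaussian integration by parts gives $\int\mathcal S_pv\,d\gamma=\mathcal S_{p_0}\tilde v$. If $(\mathcal S_pv)_+\in L^1(Q)$, then $(\mathcal S_{p_0}\tilde v)_+\in L^1(Q_0)$ by Jensen's inequality, and the Fubini–Tonelli theorem gives $Q\mathcal S_pv=Q_0\mathcal S_{p_0}\tilde v=0$.

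If $\tau>0$, it is also a singular point of $\omega^2/\lambda_1$, and D.2 applies with $j=1$.

If $\tau=0$, take $j=2$, $m=1$, $A=3$ and
$$t(y)=y(2+\cos y^6),\qquad\psi(x)=2+\int_0^{x^1}t+\int_0^{x^2}t .$$
Suppose that $F=T\cdot v=t(x^1)v^1+t(x^2)v^2$ is $O(\langle x\rangle^{-3})$. For large $x$ with $|x^2|\ge|x^1|$, choose $y_\pm=x^2+O(\|x\|^{-5})$ with $\cos y_\pm^6=\pm1$. Since $v$ is bounded and Lipschitz,
$$F(x^1,y_\pm)=t(x^1)v^1(x)+(2\pm1)x^2v^2(x)+O(\|x\|^{-4}).$$
Subtraction gives $x^2v^2(x)=O(\|x\|^{-3})$. Hence both summands of $F$ are $O(\langle x\rangle^{-3})$ in this region, and by symmetry everywhere.

For $x^1\ne0$, the section $v^1(x^1,\cdot)$ thus lies in $\mathcal H_{k_1}\cap L^1$. Its integral is zero, because $0$ is a singular point of $1/\lambda_1$. The same applies to $v^2(\cdot,x^2)$, and Fubini's theorem gives (6). ∎

### D.4 Second-order kernels

Again assume $d\ge2$. Choose orthonormal coordinates in which $\tau e_1$, with $\tau\ge0$, is a singular point of $1/\lambda_k$.

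By (4), each $f\in\mathcal H_k$ has the form $\int e^{i\omega\cdot x}\mu(d\omega)$ for a finite measure $\mu$. Put $c_f=\mu(\{0\})$. Deleting this atom in (4) shows that $f-c_f\in\mathcal H_k$. Dominated convergence shows that $f(R\,\cdot)\to c_f$ in the sense of distributions as $R\to\infty$.

We will take $A=d+4$ and a field $T=O(\langle x\rangle)$ whose divergence is a multiple of $\cos(\tau x^1)$. It then suffices to prove that
$$T\cdot\nabla f=O(\langle x\rangle^{-A})\quad\Longrightarrow\quad f-b=O(\langle x\rangle^{-d-1})\ \text{ for some }b\in\mathbb R.\tag{11}$$
Indeed, necessarily $b=c_f$, so $f-b\in\mathcal H_k\cap L^1$ and its Fourier transform vanishes at $\tau e_1$. Integration by parts gives $\int T\cdot\nabla f=-\int(f-b)\nabla\cdot T=0$, which is (6).

**The case $\tau=0$.** Take $m=1$ and $\psi=2+\|x\|^2/2$, so that $T=x$. Integration along rays gives $f(x)=f_\infty(x/\|x\|)+O(\|x\|^{-A})$ with $f_\infty$ continuous. Since $f(R\,\cdot)\to c_f$, the function $f_\infty$ is constant. This proves (11).

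**The case $\tau>0$.** Write $x=(y,x')\in\mathbb R\times\mathbb R^{d-1}$. Let $\beta_0$ be smooth, even and positive, with $1/\beta_0(y)=y^2(2+\sin\tau y)$ for $y\ge1$. Let $\beta=\epsilon\beta_0$, with $\epsilon>0$ so small that $(d-1)\int_0^\infty\beta\le1/12$ and $(d-1)\beta\le\tau/2$. Define
$$\alpha(y)=\sin\tau y-(d-1)\int_0^y\beta,\qquad m=\beta(y),\qquad\psi=C+\int_0^y\frac\alpha\beta+\frac{\|x'\|^2}2 .$$
Then $T=(\alpha(y),\beta(y)x')$ and $\nabla\cdot T=\tau\cos\tau y$. For $y\ge1$,
$$\epsilon\,\alpha/\beta\ge y^2\big(2\sin\tau y+\sin^2\tau y-\tfrac14\big).$$
As $\alpha/\beta$ is odd, $\int_0^y\alpha/\beta\ge c|y|^3$ for large $|y|$. Thus $m,\psi$ meet the requirements of Lemma 4 for large $C$. The zeros of $\alpha$ are simple, and every interval of length $2\pi/\tau$ contains one.

Follow the flow of $T$ from $(y,r\theta)$, where $r>0$ and $\|\theta\|=1$. The trajectory has the form $(y_t,r_t\theta)$. Here $y_t$ converges monotonically to a zero $y_*$ of $\alpha$ within distance $2\pi/\tau$ of $y$, and $\dot r_t\ge c\langle y\rangle^{-2}r_t$. Under the hypothesis of (11), $f$ therefore has a limit $f_\infty(y,r\theta)$ along the trajectory, and
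$$|f(y,r\theta)-f_\infty(y,r\theta)|\le C\langle y\rangle^2\int_r^\infty(\langle y\rangle+\rho)^{-A}\,\frac{d\rho}\rho.\tag{12}$$
Applying (12) at later points of the trajectory shows that the convergence is locally uniform in $(y,r)$. Hence $f_\infty$ is continuous in $(y,r)$.

Since $f$ is Lipschitz, $f_\infty(y,r\theta)=\lim_{\rho\to\infty}f(y_*,\rho\theta)$. For fixed $\theta$, the continuous function $f_\infty$ thus takes only countably many values on the half-plane $\{r>0\}$. It is therefore a constant $b(\theta)$.

For $r\ge\langle y\rangle^{-A}$, the right side of (12) is $O(\langle x\rangle^{3-A})=O(\langle x\rangle^{-d-1})$. Compare two directions at $r=\langle y\rangle^{-A}$ and let $y\to\infty$. The Lipschitz property shows that $b(\theta)$ does not depend on $\theta$. It also extends the estimate to $r<\langle y\rangle^{-A}$. This proves (11) and completes the proof of Theorem 2. ∎

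### D.5 The example in Remark 2

On $\mathbb R^2$, write $\omega=(\xi,\upsilon)$ and take $\lambda=(\xi^2+\upsilon^4)^{3/2}e^{-\|\omega\|^2}$. Near $\upsilon=0$, the integral $\int_{-1}^1\upsilon^2\lambda^{-1}d\xi$ is comparable to $\upsilon^{-2}$, so $W_K\notin L^1_{\rm loc}$. However, $(\xi^2+\upsilon^4)/\lambda\in L^1_{\rm loc}$. Hence $\partial_1f$ and $\partial_2^2f$ belong to $\mathcal H_k$ for all $f\in\mathcal E_\delta$.

Suppose $s_p$ has root-exponential growth and $Q$ annihilates the bounded Stein functions. As in Appendix C, the distributions (5) with $m=p$ satisfy $\partial_1Z=\partial_2^2Z=0$. Thus $Z$ is an affine function of $x^2$, and $Q=uP$ with $0\le u\in C^1$ and $p\nabla u=Z$.

On almost every horizontal line, $p$ is integrable, so $1/p$ has infinite integral over both half-lines. Nonnegativity of $u$ forces $Z^1=0$. Then $u$ depends only on $x^2$, and $pu'=Z^2$ is both constant and integrable along almost every horizontal line. Hence $Z^2=0$ and $Q=P$. ∎

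## Appendix E. Proof of Theorem 3: Low frequencies separate dissipative targets

Let $W_K$ be integrable on $\{\|\omega\|\le\delta\}$. Put $D(x)=1+|s_p(x)\cdot x|$, $\beta=\epsilon/4$ and $Lf=\mathcal S_p\nabla f$.

Let $g\ge0$ be a radial Schwartz function such that $\hat g$ is supported in $\{\|\omega\|\le\delta\}$ and $x\cdot\nabla g\le\beta\|x\|g$. The Fourier transform of $xg$ is $i\nabla\hat g$, which is a bounded scalar function times $\omega$. By (1), $xg\in\mathcal H_K$. By (2), there are $C_0$ and $R$, independent of $g$, such that
$$h_g:=\mathcal S_p(-xg)\ \ge\ (-s_p\cdot x-d-\beta\|x\|)\,g\ \ge\ \big(D/2-C_0\mathbf 1_{\{\|x\|\le R\}}\big)\,g.\tag{13}$$
In particular $h_g$ is bounded below.

**Proof of (a).** Suppose that $Qh\le0$ for every $h\in\mathcal H_{k_p}$ that is bounded below. By Proposition 1, we must show that $Q=P$.

*Step 1: exponential moments.* The polynomial $\pi_n(x)=(1+\beta^2\|x\|^2/n^2)^n$ satisfies $\|\nabla\log\pi_n\|\le\beta$, so $\pi_n\le e^{\beta\|x\|}$. Since $\varphi$ is radially nonincreasing, (13) applies to $g(x)=\pi_n(x)\varphi(tx)/\varphi(0)$ for $0<t\le\delta$. From $Qh_g\le0$ we get $Q(Dg)\le2C_0e^{\beta R}$. Letting $t\downarrow0$ gives the same bound for $Q(D\pi_n)$.

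As $\pi_n\ge2^n$ on $\{\|x\|\ge n/\beta\}$, we have $\int_{\|x\|\ge n/\beta}D\,dQ\le C2^{-n}$. Thus $Q(De^{\beta\|x\|/2})<\infty$, and (2) yields
$$\int(1+\|s_p\|)\,e^{\beta\|x\|/4}\,dQ<\infty.\tag{14}$$

*Step 2: $QLf=0$ for $f\in\mathcal E_\delta$.* Let $w=\exp(-\beta(1+\|x\|^2)^{1/4})$ and $g=w*\varphi(\delta\,\cdot)$. Since $\|\nabla\log w\|\le\beta$, we have $\|\nabla g\|\le\beta g$ and $g\ge cw$. Thus (13) applies to $g$.

By (1), $Lf\in\mathcal H_{k_p}$. By (2) and the decay of $f$, we have $Lf=o(Dg)$ at infinity. So $th_g\pm Lf$ is bounded below for every $t>0$. Both terms are $Q$-integrable by (14), and therefore $\pm QLf\le-tQh_g$. Let $t\downarrow0$.

*Step 3: analytic continuation.* By (14), the function
$$\Phi(\omega)=\int\big(-\|\omega\|^2+i\,\omega\cdot s_p(x)\big)e^{i\omega\cdot x}\,Q(dx)$$
is real analytic and $O(\langle\omega\rangle^2)$. For every Schwartz function $f$ we have $QLf=\int\hat f\,\Phi\,d\omega$. Applying Step 2 to all translates of $f_0=\varphi(\delta\,\cdot)$ gives $\hat f_0\Phi=0$. Since $\hat f_0(0)>0$, the function $\Phi$ vanishes near the origin, and hence everywhere. Thus $QL\eta=0$ for all $\eta\in C_c^\infty$, and Lemma 3 with $m=p$ gives $Q=P$.

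**Proof of (b).** Under root-exponential growth, the functions $h_g$ used in Step 1 are bounded, as are the functions $Lf$ with $f\in\mathcal E_\delta$. If $Q$ annihilates all bounded Stein functions, then Step 1 applies and the conclusion of Step 2 holds directly. Step 3 gives $Q=P$.

**Proof of (c).** Take
$$q\propto(1+\|x\|^2)^{-d},\qquad p\propto q\exp\big(-(1+\|x\|^2)^{d+1}\big).$$
Then
$$s_p(x)=-\Big(\frac{2d}{1+\|x\|^2}+2(d+1)(1+\|x\|^2)^d\Big)x,$$
so (3) holds and $P\in\mathcal P_{K,0}$. Moreover $q\,\mathcal S_pv=\nabla\cdot(qv)-c\,x\cdot v$.

If $v\in\mathcal H_K$ and $\mathcal S_pv$ is bounded, then $x\cdot v=O(\langle x\rangle^{-2d})$. In the notation of D.2, $V(r)=O(r^{-2d-1})=O(r^{-d-2})$. By (9) with $\tau=0$, we have $\int x\cdot v\,dx=0$. The divergence theorem now gives $Q\mathcal S_pv=0$, although $Q\ne P$. ∎

## References

A. Barp, C. J. Oates, E. Porcu, and M. Girolami. A Riemann–Stein kernel method. *Bernoulli*, 2022.

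A. Barp, C.-J. Simon-Gabriel, M. Girolami, and L. Mackey. Targeted separation and convergence with kernel discrepancies. *JMLR*, 25, 2024. arXiv:2209.12835.

F. Bleile, S. Lumpp, and M. Drton. Efficient learning of stationary diffusions with Stein-type discrepancies. arXiv:2601.16597, 2026.

V. I. Bogachev, N. V. Krylov, and M. Röckner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. *Communications in Partial Differential Equations*, 26, 2001.

V. I. Bogachev, M. Röckner, and W. Stannat. Uniqueness of solutions of elliptic equations and uniqueness of invariant measures of diffusions. *Sbornik: Mathematics*, 193:945–976, 2002.

C. Carmeli, E. De Vito, A. Toigo, and V. Umanità. Vector valued reproducing kernel Hilbert spaces and universality. *Analysis and Applications*, 2010.

K. Chwialkowski, H. Strathmann, and A. Gretton. A kernel test of goodness of fit. In *ICML*, 2016.

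J. Cribeiro-Ramallo, F. Kalinke, and Z. Szabó. Unbounded characteristic and universal kernels. arXiv:2610.09731, 2026.

J. Gorham and L. Mackey. Measuring sample quality with kernels. In *ICML*, 2017.

A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 1934.

Q. Liu, J. Lee, and M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In *ICML*, 2016.

Q. Liu, L. Mackey, and C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467, 2026.

L. Lorch, A. Krause, and B. Schölkopf. Causal modeling with stationary diffusions. In *AISTATS*, 2024.

F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *JMLR*, 11:1517–1561, 2010.
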